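# Solution Sets for Inverse Linear-Quadratic Descriptor Differential Games of Arbitrary Index

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines all quadratic costs under which an observed linear feedback profile is a Nash equilibrium of an infinite-horizon descriptor differential game. The closed-loop pencil must be regular, with a nonempty stable finite spectrum. Its index, the open-loop pencil and the signs of the weights are unrestricted. The solution set is given by one linear equation and one polynomial matrix inequality per player. If each player's input matrix has full column rank, we decide when some costs make the equilibrium strict, and in that case we compute the exact dimension of the set. This extends and corrects the index-one theorem of Kumar and Reddy. For closed loops of index at most one, we also describe the larger set of costs that explain the observed trajectories. With $N\ge2$ scalar inputs, $n$ states, a descriptor matrix of rank $0<r<n$ and generic data, that set contains almost every positive definite cost tuple exactly when $r\le\min\{n/2,N-1\}$.

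**Index Terms—** Inverse differential games; descriptor systems; higher index; feedback Nash equilibrium; identifiability

## I. Introduction

A dynamic game predicts the behavior of interacting agents from their objectives [1]. The inverse problem starts from the behavior and asks for the objectives. Many objectives produce the same behavior, so a complete answer is a set of costs, called the solution set.

For one agent, the linear-quadratic problem goes back to Kalman [2] and to Jameson and Kreindler [3]. For state-space games, Inga et al. [4] described the solution set through coupled Riccati equations. Huang, Zhang and Zhu [5] gave frequency-domain conditions for its non-emptiness under sign constraints on the weights. Günther et al. [6] recently treated state- and control-dependent noise.

Algebraic constraints lead to linear-quadratic descriptor differential games (LQDDGs). Their feedback Nash equilibria (FBNE) were studied in [7], [8]. The closest work to ours is by Kumar and Reddy [9], who posed the inverse problem. Their main result, [9, Theorem III.3], gives a formula for the solution set when both the open and the closed loop have index one and each player can stabilize the system alone. It uses positive definite effective control weights and comes with a lower bound on the dimension.

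Two difficulties remain. The index condition excludes models with holonomic constraints, which no feedback reduces to index one. Also, a player who feeds back an algebraic variable reacts instantly when an opponent deviates. The formula of [9] omits this reaction, and we show that it can both admit wrong costs and exclude correct ones.

This paper makes three contributions.

1. We find the solution set for every regular closed loop with a nonempty stable finite spectrum, of any index (Theorem III.3(a)). Singular weights are allowed. Players may use any square-integrable deviation, and at index one we prove that this gives the equilibrium notion of [9].
2. For input matrices of full column rank, we give a necessary and sufficient condition for some costs to make the equilibrium strict. When it holds, we obtain the exact dimension of the solution set, without any genericity assumption (Theorem III.3(b), (c)).
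3. For closed loops of index at most one, we characterize the costs that explain the trajectories when the feedback itself is unknown (Theorem III.5). For data in general position, under dimension conditions that cover scalar inputs and two-player games, we find the exact threshold at which almost all positive definite costs do so (Corollary III.6).

Several ideas are borrowed. Completing squares and passing to the frequency domain is classical [10], and the forward one-player problem of arbitrary index is treated in [11], [12]. The absorption of cross weights into the state weight appears in [5]. For a one-player state-space system, our non-emptiness test is the eigenvector condition of [3]. Başar [13] showed that equilibria depend on how strategies represent a trajectory. Xu and Mizukami [14] found descriptor equilibria with no apparent state-space counterpart. The multiplicity of deterministic supply function equilibria [15] is a static analogue of the effect behind our third contribution.

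Section II formulates the problem. Section III contains the results and a comparison with [9]. Section IV gives examples, and Section V concludes.

*Notation.* $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, $\mathbb C^-$ is the open left half-plane, and $\jmath=\sqrt{-1}$. A star denotes the conjugate transpose. The operators $\operatorname{col}$, $\operatorname{row}$ and $\operatorname{blkdiag}$ form block matrices. For $v\in L^2[0,\infty)$, $\hat v$ is the Fourier transform of its extension by zero. Dimensions of sets are semialgebraic dimensions.

## II. Preliminaries and Problem Formulation

### A. LQDDG and feedback Nash equilibrium

Let $\mathsf N=\{1,\dots,N\}$. Player $i$ chooses $u_i(t)\in\mathbb R^{m_i}$, and $m=\sum_i m_i$. The dynamics and costs are

$$E\dot x=Ax+\sum_{i\in\mathsf N}B_iu_i=Ax+Bu,\tag{1}$$

$$J_i=\int_0^\infty\big(x^\top Q_ix+u^\top R_iu\big)\,dt,\qquad R_i=\operatorname{blkdiag}\{R_{ij}\}_{j\in\mathsf N}.\tag{2}$$

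Here $E,A\in\mathbb R^{n\times n}$, $Q_i\in\mathbb S^n$ and $R_{ij}\in\mathbb S^{m_j}$ are arbitrary. We write $\theta_i=(Q_i,R_{i1},\dots,R_{iN})\in\mathbb R^L$ and $\theta=(\theta_i)_{i\in\mathsf N}$, where
$$L=\tfrac12\Big(n(n+1)+\sum_jm_j(m_j+1)\Big).$$
We call $\theta$ *positive definite* if all $Q_i$ and $R_{ij}$ are. A *trajectory* is a pair $(x,u)\in L^2[0,\infty)$ such that $Ex$ is locally absolutely continuous and $\frac{d}{dt}Ex=Ax+Bu$ almost everywhere.

The observed profile is $u=Fx$, with $F=\operatorname{col}\{F_i\}$. The first assumption below is in force throughout. The second is used only where stated.

**Assumption II.1.** The pencil $(E,A+BF)$ is regular. It has $r\ge1$ finite eigenvalues, counted with multiplicity, and they lie in $\mathbb C^-$.

**Assumption II.2.** Each $B_i$ has full column rank.

Put $d=n-r$. By the Weierstrass form [16], there are real nonsingular matrices $Y$ and $[S\ T]$, with $S\in\mathbb R^{n\times r}$, such that

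$$Y^\top E[S\ T]=\begin{bmatrix}I_r&0\\0&-H\end{bmatrix},\quad Y^\top(A+BF)[S\ T]=\begin{bmatrix}A_c&0\\0&-I_d\end{bmatrix},\quad Y^\top B=\begin{bmatrix}G\\D\end{bmatrix}.\tag{3}$$

The matrix $A_c$ is stable and $H$ is nilpotent. The closed loop has index at most one if and only if $H=0$, and then $r=\operatorname{rank}E$. We denote the set of these profiles by $\mathsf F_s$.

Write $[S\ T]^{-1}=\operatorname{col}\{S^\sharp,T^\sharp\}$ and $\bar F=FS$. Let $\Pi_i\in\mathbb R^{m\times m_i}$ be the $i$th block column of $I_m$, and set $G_i=G\Pi_i$, $D_i=D\Pi_i$ and $\bar F_i=F_iS$. With $x=Sz+Tw$ and $v=u-Fx$, equation (1) becomes

$$\dot z=A_cz+Gv,\qquad \tfrac{d}{dt}Hw=w-Dv.\tag{4}$$

If $v=0$, nilpotency forces $w=0$. The closed-loop trajectories are therefore $x=Se^{A_ct}z_0$, $u=\bar Fe^{A_ct}z_0$, with $z_0\in\mathbb R^r$.

**Definition II.3.** A *deviation* of player $i$ from $z_0$ is a trajectory with $(Ex)(0)=ESz_0$ and $u_j=F_jx$ for all $j\ne i$. The profile $F$ is an *FBNE* if, for all $i$ and $z_0$, no deviation gives player $i$ a smaller cost than the closed-loop trajectory. It is *strict* if every deviation with $u_i\ne F_ix$ gives a larger cost.

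For $F\in\mathsf F_s$, one may instead allow only deviations $u_i=F_i'x$ with $(F_i',F_{-i})\in\mathsf F_s$. We call the resulting notion a *static FBNE*. This is [9, Definition II.3], with costs compared at the same value of $(Ex)(0)$, as in [9, (10a)].

### B. Problem formulation

Given $E$, $A$, $B$ and $F$, the problem is to determine
$$\Theta(F)=\{\theta: F\text{ is an FBNE}\},\qquad \Theta^+(F)=\{\theta: F\text{ is a strict FBNE}\}.$$

Closed-loop states stay in $\operatorname{im}S$, so trajectories do not reveal $FT$. A *realization* of $F$ is a profile that satisfies Assumption II.1 and has the same closed-loop trajectories as $F$. If only trajectories are observed, the relevant set is
$$\Theta_{\rm tr}(F)=\bigcup\{\Theta(F'):F'\text{ is a realization of }F\}.$$

## III. Inverse LQDDG

We first derive equilibrium conditions in the closed-loop coordinates (3). We then use them to describe the three sets above.

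### A. FBNE – Necessary and sufficient conditions

Let $\tilde Q_i=Q_i+F^\top R_iF$. Define $P_i\in\mathbb S^r$, $Z_i\in\mathbb R^{r\times d}$ and $W_i\in\mathbb S^d$ by

$$A_c^\top P_i+P_iA_c=-S^\top\tilde Q_iS,\qquad Z_i+A_c^\top Z_iH=S^\top\tilde Q_iT,\qquad W_i=T^\top\tilde Q_iT.\tag{5}$$

The first equation is uniquely solvable because $A_c$ is stable. The unique solution of the second is the finite sum $Z_i=\sum_{k\ge0}(-A_c^\top)^kS^\top\tilde Q_iTH^k$. Hence $\theta_i\mapsto(P_i,Z_i,W_i,R_i)$ is a linear bijection, and these matrices serve as free coordinates for $\theta_i$. Set

$$\Lambda_i=P_iG+Z_iD+\bar F^\top R_i,\qquad C_i=R_iFT-G^\top Z_iH,\tag{6a}$$

$$\Xi_i(\omega)=\begin{bmatrix}I_m\\(I-\jmath\omega H)^{-1}D\end{bmatrix}^*\begin{bmatrix}R_i&C_i\\C_i^\top&W_i\end{bmatrix}\begin{bmatrix}I_m\\(I-\jmath\omega H)^{-1}D\end{bmatrix},\tag{6b}$$

and $\Xi_{ii}=\Pi_i^\top\Xi_i\Pi_i$. These matrices are linear in $\theta_i$. Since $H$ is nilpotent, $\Xi_i$ is a polynomial in $\jmath\omega$ with real coefficients.

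**Lemma III.1.** Every trajectory with $(Ex)(0)=ESz_0$ satisfies

$$J_i=z_0^\top P_iz_0+2\int_0^\infty z^\top\Lambda_iv\,dt+\frac1{2\pi}\int_{\mathbb R}\hat v^*\,\Xi_i(\omega)\,\hat v\,d\omega.\tag{7}$$

*Proof.* The initial condition means $z(0)=z_0$ and $(Hw)(0)=0$. By (4), the functions $z$ and $Hw$ lie in $L^2$ together with their derivatives. They therefore vanish at infinity.

The integrand in (2) is $\ell_i=x^\top\tilde Q_ix+2v^\top R_iFx+v^\top R_iv$. From (4) and (5),
$$\tfrac{d}{dt}(z^\top P_iz)=-z^\top S^\top\tilde Q_iSz+2z^\top P_iGv,$$
$$\tfrac{d}{dt}(z^\top Z_iHw)=z^\top S^\top\tilde Q_iTw+v^\top G^\top Z_iHw-z^\top Z_iDv.$$
Consequently,
$$\ell_i+\tfrac{d}{dt}\big(z^\top P_iz-2z^\top Z_iHw\big)=2z^\top\Lambda_iv+v^\top R_iv+2v^\top C_iw+w^\top W_iw.$$
Integrate this identity over $[0,\infty)$. Since $(Hw)(0)=0$, equation (4) gives $\hat w=(I-\jmath\omega H)^{-1}D\hat v$. Parseval's identity, applied to the last three terms, yields (7). ∎

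**Theorem III.2.** Under Assumption II.1, $F$ is an FBNE if and only if, for every $i\in\mathsf N$,

$$\Lambda_i\Pi_i=0,\qquad \Xi_{ii}(\omega)\succeq0\quad\text{for all }\omega\in\mathbb R.\tag{8}$$

It is strict if and only if, in addition, no $\det\Xi_{ii}$ is the zero polynomial. If $F\in\mathsf F_s$, then (8) also characterizes static FBNE.

*Proof.* A deviation of player $i$ has $v=\Pi_iv_i$, so (8) is sufficient by (7).

*Necessity.* For every $z_0$ and every $v_i\in C_c^\infty(0,\infty)$, equation (4) defines a deviation, with $w=\sum_kH^kD_iv_i^{(k)}$. Replace $v_i$ by $\varepsilon v_i$. The cost then changes by
$$2\varepsilon\int_0^\infty z_0^\top e^{A_c^\top t}\Lambda_i\Pi_iv_i\,dt+O(\varepsilon^2).$$
At an FBNE the integral vanishes for all $z_0$ and $v_i$. Thus $\Lambda_i\Pi_i=0$.

It follows that $\int\hat v_i^*\Xi_{ii}\hat v_i\,d\omega\ge0$ for all real test functions. The same holds for complex ones, because $\Xi_{ii}(-\omega)=\overline{\Xi_{ii}(\omega)}$ makes the form split over real and imaginary parts. Take
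$$v_i(t)=\sigma^{-1/2}\phi(t/\sigma)e^{\jmath\omega_0t}a,\qquad 0\ne\phi\in C_c^\infty(0,\infty),\quad a\in\mathbb C^{m_i}.$$
The form equals $\int|\hat\phi(\xi)|^2a^*\Xi_{ii}(\omega_0+\xi/\sigma)a\,d\xi$. Letting $\sigma\to\infty$ gives $a^*\Xi_{ii}(\omega_0)a\ge0$ by dominated convergence.

*Strictness.* Assume (8). If $\det\Xi_{ii}\not\equiv0$, then $\Xi_{ii}(\omega)\succ0$ outside a finite set, and every $v_i\ne0$ increases the cost. Otherwise there is a nonzero real polynomial vector $a(s)$ with $\Xi_{ii}(\omega)a(\jmath\omega)\equiv0$. For a real test function $\phi\ne0$, the nonzero deviation $v_i=a(d/dt)\phi$ then leaves the cost unchanged.

*Static deviations.* Let $H=0$, so that $\Xi_{ii}$ is constant. Only necessity remains to be shown. For $K\in\mathbb R^{m_i\times r}$, take $F_i'=F_i+\varepsilon KS^\sharp$. The middle matrix in (3) becomes block lower triangular, with diagonal blocks $A_\varepsilon=A_c+\varepsilon G_iK$ and $-I_d$. Hence $(F_i',F_{-i})\in\mathsf F_s$ for small $|\varepsilon|$.

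Here $v_i=\varepsilon Kz$. Summing the cost changes over the unit vectors $z_0$ gives
$$2\varepsilon\operatorname{tr}(\Lambda_i\Pi_iK\Sigma_\varepsilon)+\varepsilon^2\operatorname{tr}(K^\top\Xi_{ii}K\Sigma_\varepsilon)\ge0,$$
where $\Sigma_\varepsilon=\int_0^\infty e^{A_\varepsilon t}e^{A_\varepsilon^\top t}dt\succ0$ is continuous in $\varepsilon$. Since $K$ and the sign of $\varepsilon$ are arbitrary, $\Lambda_i\Pi_i=0$. Taking $K$ of rank one then gives $\Xi_{ii}\succeq0$. ∎

### B. Solution to the inverse problem

The size of the solution set is governed by one small matrix per player. Define
$$\Phi_i=\bar F_iG_i\in\mathbb R^{m_i\times m_i},\qquad\mathcal O_i=\bigcap_{k\ge0}\ker(D_i\Phi_i^k).$$
Thus $\mathcal O_i$ is the unobservable subspace of $(D_i,\Phi_i)$. Let $\Psi_i$ be the restriction of $\Phi_i$ to $\mathcal O_i$. Let $p_1,p_2,\dots$ be its invariant polynomials, ordered so that $p_{k+1}$ divides $p_k$, and put
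$$\nu_i=\sum_k(k-1)\deg p_k.$$
If $\mathcal O_i=\{0\}$, then $\nu_i=0$ and $\Psi_i$ counts as diagonalizable. We can now state the main result.

**Theorem III.3.** Let Assumption II.1 hold, and define
$$\Gamma_i^1=\{\theta_i:P_iG_i+Z_iD_i+\bar F_i^\top R_{ii}=0\},\qquad\Gamma_i^2=\{\theta_i:\Xi_{ii}(\omega)\succeq0\ \text{for all }\omega\in\mathbb R\}.$$

(a) The solution set is the closed convex cone
$$\Theta(F)=\prod_{i\in\mathsf N}(\Gamma_i^1\cap\Gamma_i^2).$$
The set $\Theta^+(F)$ consists of its elements with $\det\Xi_{ii}\not\equiv0$ for all $i$.

(b) Under Assumption II.2, $\dim\Gamma_i^1=L-rm_i+\nu_i$.

(c) Under Assumption II.2, $\Theta^+(F)\neq\emptyset$ if and only if every $\Psi_i$ is diagonalizable over $\mathbb R$. In that case $\Theta(F)$ is the closure of $\Theta^+(F)$, and
$$\dim\Theta(F)=NL-rm+\sum_{i\in\mathsf N}\nu_i.$$

*Proof.* Part (a) follows from Theorem III.2 and the linearity of (6). For the rest, fix $i$ and write $\Phi=\Phi_i$ and $\Psi=\Psi_i$. Let $V$ be a basis matrix of $\mathcal O_i$, so that $D_iV=0$ and $\Phi V=V\Psi$. Consider the linear map
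$$\mathcal L(P,Z,R)=PG_i+ZD_i+\bar F_i^\top R,\qquad (P,Z,R)\in\mathbb S^r\times\mathbb R^{r\times d}\times\mathbb S^{m_i}.$$

*Step 1: functionals that depend only on $R$.* For $M\in\mathbb R^{m_i\times r}$, the functional $\operatorname{tr}(\mathcal L(P,Z,R)M)$ is independent of $(P,Z)$ if and only if $G_iM$ is skew-symmetric and $D_iM=0$. We claim that these $M$ correspond bijectively, through $M=KG_i^\top$, to the skew-symmetric matrices $K$ with $D_iK=0$.

Let $V_0$ be a basis matrix of $\ker D_i$. By Assumption II.2, $\operatorname{col}\{G_i,D_i\}$ is injective, so $G_0=G_iV_0$ has a left inverse. Write $M=V_0M_0$. The relation $G_0M_0=-M_0^\top G_0^\top$ gives $M_0=K_0G_0^\top$ for a unique $K_0$. It also gives $G_0(K_0+K_0^\top)G_0^\top=0$, so $K_0$ is skew-symmetric. Take $K=V_0K_0V_0^\top$. Conversely, every skew-symmetric $K$ with $D_iK=0$ has this form and yields such an $M$. This proves the claim.

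For these $M$,

$$2\operatorname{tr}(\mathcal L(P,Z,R)M)=\operatorname{tr}(R\Sigma),\qquad\Sigma=K\Phi^\top-\Phi K\in\mathbb S^{m_i}.\tag{9}$$

*Step 2: if $\Sigma\succeq0$ in (9), then $\operatorname{im}K\subset\mathcal O_i$.* Suppose that $O=D_i\Phi^k$ satisfies $OK=0$, as it does for $k=0$. Then $KO^\top=0$, so $O\Sigma O^\top=0$. Semidefiniteness gives $O\Sigma=0$, and hence
$$O\Phi K=OK\Phi^\top-O\Sigma=0.$$
Induction on $k$ proves the inclusion. Thus $K=VK_*V^\top$ with $K_*$ skew-symmetric, and

$$\Sigma=V(K_*\Psi^\top-\Psi K_*)V^\top.\tag{10}$$

*Step 3: proof of (b).* Apply Steps 1 and 2 with $\Sigma=0$. They show that $rm_i-\operatorname{rank}\mathcal L$ is the dimension of the space of skew-symmetric solutions of $\Psi K_*=K_*\Psi^\top$.

Choose $V$ so that $\Psi$ is block diagonal, with blocks $A_k$ equal to the companion matrices of the $p_k$. The blocks of $K_*$ then satisfy $A_kK_{kl}=K_{kl}A_l^\top$. By Frobenius' formula [16, Ch. VIII], this equation has a solution space of dimension $\deg\gcd(p_k,p_l)$. For $k<l$ the dimension is $\deg p_l$, and $K_{lk}=-K_{kl}^\top$ automatically solves its own equation.

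For $k=l$ every solution is symmetric, as observed in [17]. Indeed, if $b$ is a cyclic vector of $A_k^\top$, then
$$b^\top A_k^\alpha K_{kk}(A_k^\top)^\beta b=b^\top A_k^{\alpha+\beta}K_{kk}b$$
is symmetric in $\alpha$ and $\beta$. Skew-symmetry therefore forces $K_{kk}=0$. The total dimension is $\sum_{k<l}\deg p_l=\nu_i$. Since (5) gives free coordinates, $\dim\Gamma_i^1=L-\operatorname{rank}\mathcal L$, which proves (b).

*Step 4: necessity in (c).* Let $\theta\in\Theta^+(F)$. Since $D_iV=0$, we have $V^\top\Xi_{ii}(\omega)V=V^\top R_{ii}V=:R_*$ for all $\omega$. Hence $R_*\succ0$. Multiplying $\mathcal L(P_i,Z_i,R_{ii})=0$ by $V^\top G_i^\top$ on the left and by $V$ on the right gives
$$\Psi^\top R_*=-V^\top G_i^\top P_iG_iV.$$
The right side is symmetric. So $R_*^{1/2}\Psi R_*^{-1/2}$ is symmetric, and $\Psi$ is diagonalizable over $\mathbb R$.

*Step 5: sufficiency in (c).* Choose $V$ so that $\Psi$ is diagonal. Suppose that the subspace
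$$\{R:\mathcal L(P,Z,R)=0\text{ for some }P,Z\}$$
contains no positive definite matrix. By separation, it is orthogonal to some nonzero $\Sigma\succeq0$. The functional $\operatorname{tr}(R\Sigma)$ then vanishes on $\ker\mathcal L$, so it equals $2\operatorname{tr}(\mathcal L(P,Z,R)M)$ for some $M$. Steps 1 and 2 give (10). The middle factor there is positive semidefinite and has zero diagonal, so it is zero. This contradicts $\Sigma\neq0$.

Hence $\Gamma_i^1$ contains a point with $R_{ii}\succ0$. The coordinate $W_i$ enters neither $\Lambda_i$ nor $C_i$, so we may increase it until
$$\begin{bmatrix}R_{ii}&\Pi_i^\top C_i\\C_i^\top\Pi_i&W_i\end{bmatrix}\succ0.$$
This inequality implies $\Xi_{ii}(\omega)\succ0$ for all $\omega$, and it persists near the chosen point. Thus $\Theta^+(F)$ contains a nonempty open subset of $\prod_i\Gamma_i^1$, and (b) gives the dimension. Finally, adding any positive multiple of a point of this subset to an element of $\Theta(F)$ gives an element of $\Theta^+(F)$. This proves the closure statement. ∎

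**Remark III.1.** Suppose that $H^\mu=0$, with $\mu\ge1$. Then $\Xi_{ii}$ has degree at most $2(\mu-1)$. A Hermitian matrix polynomial that is positive semidefinite on $\mathbb R$ is a Hermitian square of a matrix polynomial [18]. Hence $\theta_i\in\Gamma_i^2$ if and only if $\Xi_{ii}=\zeta^*\mathcal G\zeta$ for some Hermitian $\mathcal G\succeq0$, where $\zeta(\omega)=\operatorname{col}\{\omega^kI_{m_i}\}_{k=0}^{\mu-1}$. So $\Theta(F)$ is described by linear matrix inequalities at every index.

**Remark III.2.** If $E=I$, then $\Psi_i=F_iB_i$, and (c) is the eigenvector condition of [3] for each player. Algebraic variables can remove this obstruction. For example, let $m_i=2$ and let $\Phi_i$ have nonreal eigenvalues. Player $i$ fails the test if $D_i=0$, but passes it for every $D_i\neq0$.

### C. Identification from trajectories

In this subsection $F\in\mathsf F_s$, while $(E,A)$ remains arbitrary. Since $H=0$, the formulas (6) reduce to

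$$\begin{aligned}\Lambda_i&=P_iG+S^\top Q_iTD+\bar F^\top R_i(I+FTD),\\ \Xi_i&=(TD)^\top Q_iTD+(I+FTD)^\top R_i(I+FTD).\end{aligned}\tag{11}$$

The matrix $\operatorname{col}\{TD,I+FTD\}$ is injective, so $\Xi_i\succ0$ whenever $\theta$ is positive definite. Let
$$\mathcal U=\{\Delta\in\mathbb R^{m\times d}:\det(I+\Delta D)\ne0\}.$$

**Lemma III.4.** The realizations of $F\in\mathsf F_s$ are exactly the profiles
$$F^\Delta=F+U^{-1}\Delta T^\sharp,\qquad U=I+\Delta D,\quad\Delta\in\mathcal U.$$
They belong to $\mathsf F_s$. In passing from $F$ to $F^\Delta$, one can keep $S,T,A_c,\bar F,P_i$ and $\Psi_i$. The matrices $G,D,\Lambda_i,\Xi_i$ become $GU$, $DU$, $\Lambda_iU$, $U^\top\Xi_iU$.

*Proof.* A realization satisfies $F'S=FS$, so $F'=F+KT^\sharp$ for some $K$. Its closed loop is
$$\dot z=A_cz+GKw,\qquad(I-DK)w=0.$$
This is regular if and only if $I-DK$, equivalently $I-KD$, is invertible. In that case it has index at most one and the same trajectories as $F$. The formulas $\Delta=(I-KD)^{-1}K$ and $K=U^{-1}\Delta$ give a bijection between these $K$ and $\mathcal U$, with $U=(I-KD)^{-1}$.

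Replace $Y^\top$ by
$$\begin{bmatrix}I&G\Delta\\0&I+D\Delta\end{bmatrix}Y^\top.$$
Using $UK=\Delta$, multiplication shows that (3) holds for $F^\Delta$ with the same $S,T,A_c$, and with $GU$ and $DU$ in place of $G$ and $D$. The matrix $P_i$ is unchanged because $S^\top\tilde Q_iS=S^\top Q_iS+\bar F^\top R_i\bar F$. Moreover, $I+KDU=U$, so $I+F^\Delta TDU=(I+FTD)U$. Now (11) gives the new $\Lambda_i$ and $\Xi_i$.

Finally, $(D_i,\Phi_i)$ becomes $\big((I+D\Delta)D_i,\ \Phi_i+\bar F_iG\Delta D_i\big)$. This is an invertible change of output together with an output injection. Both preserve the unobservable subspace and the map induced on it. ∎

Consider the following conditions on $\Delta\in\mathcal U$:

$$\Lambda_i\Delta D_i=-\Lambda_i\Pi_i,\qquad i\in\mathsf N,\tag{12a}$$

$$(\Pi_i+\Delta D_i)^\top\Xi_i(\Pi_i+\Delta D_i)\succeq0,\qquad i\in\mathsf N.\tag{12b}$$

The left side of (12a) defines a linear map $\mathcal T_\theta:\Delta\mapsto\operatorname{row}\{\Lambda_i\Delta D_i\}\in\mathbb R^{r\times m}$. Let $\mathcal I$ be the set of pairs $(\theta,\Delta)$ with $\Delta\in\mathcal U$ that satisfy (12a), and put
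$$\tau=\max_{(\theta,\Delta)\in\mathcal I}\operatorname{rank}\mathcal T_\theta.$$

**Theorem III.5.** Let $F\in\mathsf F_s$.

(a) $\theta\in\Theta_{\rm tr}(F)$ if and only if (12) has a solution $\Delta\in\mathcal U$.

(b) If Assumption II.2 holds and $\Theta^+(F)\ne\emptyset$, then $\dim\Theta_{\rm tr}(F)=\dim\Theta(F)+\tau$.

(c) If $\tau=rm$, then every positive definite $\theta$ outside a proper algebraic set makes some realization of $F$ a strict FBNE.

*Proof.* (a) By Lemma III.4, the conditions (12) are the conditions (8) for $F^\Delta$.

(b) Let $\kappa=\dim\Theta(F)$. The matrices $\Psi_i$ do not depend on $\Delta$. By Theorem III.3, the fibre of $\mathcal I$ over each $\Delta$ is therefore a linear space of dimension $\kappa$. The set $\Theta^+(F^\Delta)$ is nonempty, and it is open in this fibre because the $\Xi_{ii}$ are constant in $\omega$. In particular, $\mathcal I$ is a vector bundle over $\mathcal U$, and so a smooth semialgebraic manifold of dimension $\kappa+md$.

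Let $\pi(\theta,\Delta)=\theta$. A vector $(0,\delta)$ tangent to $\mathcal I$ satisfies $\mathcal T_\theta\delta=0$. Conversely, each such $\delta$ gives a curve $(\theta,\Delta+t\delta)$ in $\mathcal I$ for small $|t|$. The differential of $\pi$ thus has rank $\kappa+\operatorname{rank}\mathcal T_\theta$.

A projection maps a smooth semialgebraic manifold onto a semialgebraic set whose dimension is the largest rank of the differential [19]. Since $\Theta_{\rm tr}(F)\subset\pi(\mathcal I)$, we get $\dim\Theta_{\rm tr}(F)\le\kappa+\tau$.

For the reverse inequality, choose a fibre on which the rank $\tau$ is attained. A minor of $\mathcal T_\theta$ is a polynomial in $\theta$, so this rank is attained on a dense subset of the fibre. It is therefore attained at a point where (12b) is strict. A neighborhood of that point in $\mathcal I$ projects into $\Theta_{\rm tr}(F)$, and its image has dimension $\kappa+\tau$.

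(c) Choose $(\theta^0,\Delta^0)\in\mathcal I$ with $\mathcal T_{\theta^0}$ onto. With $\mathcal T_\theta^\top$ denoting the adjoint, put
$$\Delta(\theta)=\Delta^0-\mathcal T_\theta^\top(\mathcal T_\theta\mathcal T_\theta^\top)^{-1}\operatorname{row}\{\Lambda_i(\Pi_i+\Delta^0D_i)\}.$$
This rational function solves (12a) wherever the inverse exists, and $\Delta(\theta^0)=\Delta^0$. It is therefore defined, with values in $\mathcal U$, outside a proper algebraic set. For positive definite $\theta$ we have $\Xi_i\succ0$, so (12b) is strict. ∎

We next evaluate $\tau$. For $I\subset\mathsf N$, let $m_I=\sum_{i\in I}m_i$. The data are in *general position* if each pair $(D_i,\Phi_i)$ is observable and, for all $I$,
$$\operatorname{rank}\operatorname{row}\{D_i\}_{i\in I}=\min(d,m_I),\qquad\operatorname{rank}\operatorname{col}\{\bar F_i\}_{i\in I}=\min(r,m_I).$$

For fixed $E$ with $d\ge1$, and with all $m_i\le n$, this holds for almost every $(A,B,F)$ with $F\in\mathsf F_s$. To see this, fix $A+BF$. Then $G,D,\bar F,FT$ are free linear coordinates for $(B,F)$, and each condition fails on an algebraic set. These sets are clearly proper for the rank conditions. For observability, take $\Phi_i$ nilpotent with $\min(d,m_i)$ Jordan blocks. It is observable through a suitable $D_i$, and it factors as $\bar F_iG_i$ because its rank is at most $r$. Fubini's theorem gives the claim.

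**Corollary III.6.** Let $F\in\mathsf F_s$, $N\ge2$ and $d\ge1$, and let the data be in general position. Suppose that one of the following holds:

1. $N=2$;
2. $d\ge\min\{r+\max_im_i-1,\ m-\min_im_i\}$;
3. all $m_i$ equal the same divisor $m_0$ of $d$.

Then $\Theta(F)$ has codimension $rm$ in $\mathbb R^{NL}$, while $\Theta_{\rm tr}(F)$ has codimension $rm-\tau$, where

$$\tau=\min\Big\{md,\ \sum_{i\in\mathsf N}\min(d,m_i)\min(r,m-m_i)\Big\}.\tag{13}$$

If $r\le d$ and $\max_im_i\le\min(d,m-r)$, then $\Theta_{\rm tr}(F)$ contains almost every positive definite $\theta$. Otherwise it has measure zero. For scalar inputs, case 3 always applies and the threshold is $r\le\min\{n/2,N-1\}$.

*Proof.* Observability gives $\mathcal O_i=\{0\}$. It also gives Assumption II.2, because $\ker B_i\subset\mathcal O_i$. By Theorems III.3 and III.5, it suffices to prove (13), whose right side equals $rm$ exactly under the stated threshold.

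*Upper bound.* The domain of $\mathcal T_\theta$ has dimension $md$. On $\mathcal I$ we have $\Lambda_iU\Pi_i=0$, so $\operatorname{rank}\Lambda_i\le\min(r,m-m_i)$. The map $\Delta\mapsto\Lambda_i\Delta D_i$ has rank $\operatorname{rank}\Lambda_i\cdot\operatorname{rank}D_i$. This proves "$\le$" in (13).

*Lower bound.* Suppose that sets $\mathsf M_i\subset\mathsf N\setminus\{i\}$ have the following property: for each $j$, the subspaces $\operatorname{im}D_i$ with $j\in\mathsf M_i$ are independent. Choose $P_i,Z_i,W_i$ equal to zero, with $R_{ij}=I$ for $j\in\mathsf M_i$ and $R_{ij}=0$ otherwise. Then $(\theta,0)\in\mathcal I$, and
$$\Lambda_i\Delta D_i=\sum_{j\in\mathsf M_i}\bar F_j^\top\Delta_jD_i,\qquad\Delta_j=\Pi_j^\top\Delta.$$
The restrictions of $\Delta_j$ to independent subspaces can be prescribed separately. Hence

$$\tau\ge\sum_i\operatorname{rank}D_i\cdot\operatorname{rank}\operatorname{col}\{\bar F_j\}_{j\in\mathsf M_i}=\sum_i\min(d,m_i)\min(r,m_{\mathsf M_i}).\tag{14}$$

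In cases 1 and 2, order the players cyclically. Let $\mathsf M_i$ be the shortest run $i+1,i+2,\dots$ with $m_{\mathsf M_i}\ge\min(r,m-m_i)$. For $N=2$, independence is trivial. In case 2, fix $j$ and let $I_j=\{i:j\in\mathsf M_i\}$. Take the member of $I_j$ farthest behind $j$. All other members lie strictly between it and $j$, and the players in that interval have at most $r-1$ inputs in total. Thus $m_{I_j}\le r-1+\max_im_i$. Also $m_{I_j}\le m-m_j$. Hence $m_{I_j}\le d$, which gives independence. Now (14) meets the upper bound.

In case 3, let $k=\min(d/m_0,N-1)$ and take $\mathsf M_i=\{i+1,\dots,i+k\}$ modulo $N$. Each $j$ lies in $k$ of these sets, and $km_0\le d$. So (14) applies and gives $\tau\ge m\min(r,d,m-m_0)$. This is the right side of (13). ∎

**Remark III.3.** Formula (13) needs some condition on the dimensions. Take $N=3$, $m_i=3$ and $r=d=4$, so that it predicts $\tau=rm=36$. The three hyperplanes $\operatorname{im}D_i\subset\mathbb R^4$ share a nonzero vector $\xi=D_ia_i$. The twelve entries of the vectors $(\Lambda_i\Delta D_i)a_i$ depend only on the nine entries of $\Delta\xi$. Thus $\mathcal T_\theta$ is never onto.

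For indefinite weights, the existence of $\Delta$ in Theorem III.5(a) is hard to decide.

**Corollary III.7.** Given rational data with $F\in\mathsf F_s$, deciding whether $\theta\in\Theta_{\rm tr}(F)$ is $\exists\mathbb R$-hard, and hence NP-hard. This holds even with $d=1$ and scalar inputs.

*Proof.* Real solvability of a system of rational quadratic equations is $\exists\mathbb R$-complete [20]. Homogenize such a system with a variable $y_1\ne0$. Introduce a variable for each sum $y_a+y_b$, and use $2y_ay_b=(y_a+y_b)^2-y_a^2-y_b^2$. Write each quadratic equation as two inequalities. This gives an equivalent problem in $y\in\mathbb R^p$:

$$G_0y=0,\qquad\sum_jc_{lj}y_j^2\ge0\quad(l=1,\dots,q),\qquad y_1\ne0.\tag{15}$$

Take $N=p+q+2$ scalar players, $F=0$, and
$$\dot z=-z+G_0\operatorname{col}\{u_j\}_{j=1}^p,\qquad 0=-w+\sum_{j=1}^Nu_j.$$
Players $1,\dots,p$ have zero cost. Player $p+l$ has running cost $\sum_jc_{lj}u_j^2$. Players $N-1$ and $N$ have running costs $u_1^2-w^2$ and $2z^\top z$.

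Then $\Lambda_i=0$ for $i<N$, and $\Lambda_N=[G_0\ 0]$. Let $y$ consist of the first $p$ entries of $\Delta$, and let $s=1+\sum_j\Delta_j=\det(I+\Delta D)$. The conditions of Theorem III.5(a) become
$$G_0y=0,\qquad\sum_jc_{lj}y_j^2\ge0\quad(l=1,\dots,q),\qquad y_1^2\ge s^2,\qquad s\ne0.$$
The entry $\Delta_N$ makes $s$ arbitrary for any $y$. These conditions are therefore solvable exactly when (15) is. ∎

### D. Comparison with the index-one result [9]

*1) The set computed in [9].* Let $(E,A)$ be regular of index one, and let $F\in\mathsf F_s$. In the open-loop coordinates $X=[X_1\ X_2]$ of [9], the realization that vanishes on $\ker E$ is $F^\circ=\bar F[I_r\ 0]X^{-1}$. For $F^\circ$ we may take
$$S=X_1-X_2\bar B_2\bar F,\qquad T=X_2,\qquad G=\bar B_1,\qquad D=-\bar B_2.$$
Since $F^\circ T=0$, formula (11) turns $\Lambda_i\Pi_i=0$ into the transpose of the equation vectorized in [9, (15)]. It also gives $\Xi_{ii}=\bar R_{ii}$. The set in [9, Theorem III.3] is therefore $\Theta^+(F^\circ)$, whichever realization is observed.

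*2) Dependence on the realization.* Suppose that $\Theta^+(F^\circ)\neq\emptyset$, and that $D_i\ne0$ and $\bar F_j\ne0$ for some $i\ne j$. Then $\Theta^+(F^\circ)\not\subset\Theta(F')$ for almost every realization $F'$.

To prove this, take $F^\circ$ as the reference profile. The parameter $\theta_i$ with $R_{ij}=I$ and all other coordinates $P_i,Z_i,W_i,R_{il}$ equal to zero lies in $\Gamma_i^1$. It has $\Lambda_i=\bar F_j^\top\Pi_j^\top\ne0$. Since $\Theta^+(F^\circ)$ is open in $\prod_l\Gamma_l^1$, it contains a point with $\Lambda_i\ne0$. At that point, (12a) reads $\Lambda_i\Delta D_i=0$ and confines $\Delta$ to a proper subspace.

The discrepancy comes from [9, Theorem III.2], which treats all realizations of a reduced equilibrium as equilibria. When a player deviates, the opponents keep their full gains $F_j$, but their reduced gains generally change.

*3) Identifiability.* The bound $\dim\Gamma_i^1\ge L-rm_i$ appears in [9, Corollary III.5]. Under Assumption II.2, Theorem III.3(b) identifies the excess as $\nu_i$. When $\Theta^+(F)$ is also nonempty, Theorem III.5(b) shows that observing only trajectories adds exactly $\tau$ dimensions to the solution set. Thus trajectories cannot in general be replaced by a least-squares gain, as proposed in [9, Remark II.1].

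## IV. Numerical Illustration

All values in this section are exact.

*Index one.* Consider
$$\dot\xi=u_1+u_2,\qquad0=-\eta+u_1+u_2,\qquad J_i=\int_0^\infty(q_i\xi^2+u_i^2)\,dt.$$
This model satisfies the assumptions of [9]. The realizations of $u_1=u_2=-\xi$ are
$$u_i=-\xi+k_i(\eta+2\xi),\qquad k_1+k_2\ne1.$$
At $k=0$ we have $A_c=-2$, $G=D=[1\ 1]$ and $P_i=(q_i+1)/4$. Moreover, $\Lambda_i=P_i[1\ 1]-\Pi_i^\top$ and $\Xi_i=\Pi_i\Pi_i^\top\succeq0$. With $\Delta=k/(1-k_1-k_2)$, the conditions (12) become

$$q_1=3-4k_2,\qquad q_2=3-4k_1.\tag{16}$$

Within this family of costs, the formula of [9] returns $(q_1,q_2)=(3,3)$ for every $k$.

The difference can be checked directly. Take $k=(0,-1)$, so that $u_2=-3\xi-\eta$. If player 1 uses $u_1=-c\xi$ with $c>-3$, the closed loop has index one and $\dot\xi=-(c+3)\xi/2$. Hence
$$J_1=\frac{q_1+c^2}{c+3}\,\xi(0)^2.$$
For $q_1=3$, the observed gain $c=1$ costs $\xi(0)^2$, whereas $c=\tfrac12$ costs $\tfrac{13}{14}\xi(0)^2$. So $(3,3)$ does not make this profile an equilibrium. By (16), $(7,3)$ does. In agreement with this, $q_1=7$ gives
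$$J_1=\Big(2+\frac{(c-1)^2}{c+3}\Big)\xi(0)^2.$$
Neither inclusion between $\Theta(F)$ and the set of [9] holds in this example.

*Identification from trajectories.* In the same model, $r=d=1$ and $N=2$ meet the threshold of Corollary III.6. By (16), the observed trajectories are explained by exactly those pairs $(q_1,q_2)$ with $q_1+q_2\ne2$. In particular, $\Theta_{\rm tr}(F)$ is neither convex nor a product across players.

*Index two.* Let $F=0$ and
$$\dot z=-z+u_1+u_2,\qquad\dot w_2=w_1,\qquad0=w_2-u_1.$$
Let the running costs be $qz^2+2hzw_1+aw_1^2+\rho u_1^2$ for player 1 and $u_2^2$ for player 2. Equation (5) gives $P_1=q/2$ and $Z_1=[h\ h]$. Hence
$$\Lambda_1\Pi_1=\tfrac q2+h,\qquad\Xi_{11}(\omega)=\rho-2h+a\omega^2.$$
The profile is an FBNE if and only if $q=-2h$, $a\ge0$ and $\rho\ge2h$. It is then strict unless both inequalities are equalities.

## V. Conclusions

We determined the solution set of the inverse LQDDG for regular closed loops of any index with a nonempty stable finite spectrum. For input matrices of full column rank, the matrices $\Psi_i$ decide whether some costs make the observed profile a strict equilibrium, and they then give the dimension of the solution set. For index at most one, we also characterized the costs that explain the trajectories. This set can be nonconvex and can contain almost all positive definite costs. Three questions are left open: the dimension of $\Theta(F)$ when $\Theta^+(F)$ is empty, a closed formula for $\tau$ outside Corollary III.6, and the trajectory problem at higher index.
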